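\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Hn}{\widetilde H_n}
\newcommand{\Sn}{\widehat S_n}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}

\title{Second-Order Asymptotics of Greenwood-Based Confidence Bands and Their Bootstrap Calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous confidence bands for a survival function use Greenwood's formula both as a standard error and as a Brownian clock. We determine their leading coverage error. For the Hall--Wellner band, the equal-precision band and their transformed versions, the coverage is \(1-\alpha+(\frac16-\rho)Kn^{-1/2}+o(n^{-1/2})\). The constant \(K\) is positive, and \(\rho\) depends only on how the critical value is obtained.

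Brownian critical values have \(\rho=0\) and overcover. Efron's bootstrap has \(\rho=2/3\), outside an explicit degenerate case. Every wild bootstrap with i.i.d.\ subexponential multipliers has \(\rho\ge2^{-3/2}\), with or without studentization. All of these bootstraps therefore undercover, by more than the Brownian approximation overcovers.

Moving both limits by a universal fraction of the latest Kaplan--Meier step removes the leading error. On windows specified through Greenwood's formula, the censoring distribution may be arbitrary. There, narrowing the Brownian band by one sixth of a step leaves an error of order \(n^{-3/4}\), and of order \(n^{-1}\) under a local Lipschitz condition, up to logarithms. Fixed time intervals with estimated critical values are treated under smooth censoring.
\end{abstract}

\section{Introduction}

The bands of Hall and Wellner \cite{hw} and Nair \cite{nair} are the standard simultaneous confidence limits for the Kaplan--Meier estimator \(\Sn\). Write Greenwood's variance estimator as \(n^{-1}\Sn(t)^2\Hn(t)\). The two bands are then the case \(\theta=0\) of
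\begin{equation}\label{eq:band}
\Sn(t)\pm\bigl\{n^{-1/2}c\,\Sn(t)\,q(\Hn(t))-\theta J_n(t)\bigr\},
\end{equation}
with \(q(s)=1+s\) and \(q(s)=\sqrt s\), respectively. Here \(J_n(t)\) is the height of the latest step of \(\Sn\), and \(c\) comes from Brownian tables or from a bootstrap.

Rodenkirchen \cite{rod} found the influence function of \(\Hn(t)\) and showed that its \(n^{-1/2}\)-fluctuations are correlated with \(\Sn(t)\). That paper suggests developing a theory uniform in time. We address the inferential question behind this suggestion: how accurate is a band built on this random clock, and does resampling improve it?

First-order validity is well understood. See \cite{hw,nair,abgk} for Brownian critical values, \cite{bl} for transformations, Akritas \cite{akritas} for Efron's bootstrap, and \cite{lfw,bdp,bluhmki} for the wild bootstrap. Dobler, Beyersmann and Pauly \cite{dbp} compare multiplier laws by simulation and report small-sample undercoverage. At a single time point, Strawderman and Wells \cite{sw} obtained second-order correct bootstrap limits. Lin, Rempala, Kenah and Lin \cite{lrkl} recently proposed a recalibrated bootstrap band, stressing that the target is continuous while the estimator is a step function. They note that a comparable higher-order theory for simultaneous bands is not available.

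This paper gives such a theory. The coverage of \eqref{eq:band}, and of its transformed versions, is
\begin{equation}\label{eq:main}
1-\alpha+\Bigl(\frac16-\rho-\theta\Bigr)\frac{K}{\sqrt n}+o(n^{-1/2}).
\end{equation}
The constant \(K>0\), defined in \eqref{eq:K}, carries all dependence on the lifetime and censoring distributions. The constant \(\rho\) is universal:
\begin{center}
\begin{tabular}{lcc}
\hline
Critical value & \(\rho\) & Relative error \(1-6\rho\)\\
\hline
Brownian & \(0\) & \(1\)\\
Wild, random signs & \(1/2\) & \(-2\)\\
Wild, normal & \(0.5826\) & \(-2.50\)\\
Wild, centered Poisson & \(2/3\) & \(-3\)\\
Wild, any multiplier law & \(\ge2^{-3/2}\) & \(\le-1.12\)\\
Efron & \(2/3\) & \(-3\)\\
\hline
\end{tabular}
\end{center}
Thus the bootstrap's advantage for pointwise limits is reversed for bands. Resampling changes the sign of the leading error and increases its size. Neither studentization nor matching of moments prevents this. The choice \(\theta=\frac16-\rho\) removes the error, and \(K\) need not be estimated.

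Without censoring, the constant \(\frac16\) goes back to Smirnov's expansion \cite{smirnov}. The use of mean overshoots to correct Brownian approximations is due to Chernoff \cite{chernoff} and Siegmund \cite{siegmund}. See Gobet and Menozzi \cite{gm} for Euler schemes in moving domains and \cite{dtw} for recent work on random walks. We use that idea together with a self-bounding argument in the spirit of Bolthausen \cite{bolt}. The additional difficulties here are a random clock, random and possibly discontinuous step sizes, lattice multipliers, and critical values that depend on the whole path.

Section~2 defines the bands. Section~3 proves a boundary-crossing expansion on a random clock. Section~4 derives \eqref{eq:main} for Brownian critical values (Theorem~\ref{thm:brown}), for the bootstrap (Theorem~\ref{thm:boot}), and for fixed time intervals (Theorem~\ref{thm:fixed}). The last step rests on the influence function of \cite{rod}.

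\section{Setup, Assumptions, and Confidence Bands}

\subsection{Setup and Notation}

We observe \(Z_i=(X_i,\Delta_i)\), \(i\le n\), with \(X_i=T_i\wedge C_i\) and \(\Delta_i=\one\{T_i\le C_i\}\). Let \(S(t)=P(T>t)\), \(\Lambda=-\log S\) and \(y(t)=P(X\ge t)\). Let \(Y_n\) be the at-risk process and \(N_n\) the failure counting process. The failure times are \(t_1<t_2<\cdots\), and \(n_j=Y_n(t_j)\), with \(t_0=0\). Put
\[
\Sn(t)=\prod_{0<t_j\le t}\Bigl(1-\frac1{n_j}\Bigr),\quad
\widehat\Lambda_n(t)=\sum_{0<t_j\le t}\frac1{n_j},\quad
\Hn(t)=\sum_{0<t_j\le t}\frac n{n_j(n_j-1)}.
\]
On \([t_k,t_{k+1})\) let \(J_n=\Sn(t_k-)-\Sn(t_k)\), with \(J_n=1/n\) for \(k=0\). Define
\[
h(t)=\int_0^t\frac{d\Lambda}{y},\qquad
\sigma(s)=\frac1{y(\inf\{t\ge0:h(t)\ge s\})}.
\]
Thus \(\sigma\) is the reciprocal at-risk probability, read on the Greenwood clock. It is nondecreasing. Given a horizon \(\tau\), we keep it constant outside \([0,h(\tau)]\).

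Throughout,
\[
\eps=n^{-1/2},\qquad \ell=\log n,\qquad \eta=\eps\ell^3,\qquad r_0=\eta\ell .
\]
We write \(\Ot(x)\) for \(O(x\ell^C)\), and \emph{smooth} means infinitely differentiable. An event is \emph{negligible} if its probability is \(O(n^{-m})\) for every \(m\). Statistics may be defined arbitrarily on such events.

\subsection{Bands and Critical Values}

Fix \(\alpha\in(0,1)\), \(\theta\in\mathbb R\), a weight \(q\) and a transformation \(\psi\). Let \(\mathcal C_n(c)\) be the event that, for all \(t\in I\),
\[
|\psi(S(t))-\psi(\Sn(t))|
\le|\psi'(\Sn(t))|\bigl\{\eps c\,\Sn(t)q(\Hn(t))-\theta J_n(t)\bigr\}.
\]
We consider two kinds of interval \(I\).
\begin{itemize}
\item A \emph{Greenwood window} is \(I=\{t\le\tau:a\le\Hn(t)\le b\}\). Here we put \((a_n,b_n)=(a,b)\).
\item A \emph{fixed interval} is \(I=[\tau_1,\tau_2]\). Here we put \((a,b)=(h(\tau_1),h(\tau_2))\) and \((a_n,b_n)=(\Hn(\tau_1),\Hn(\tau_2))\).
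\end{itemize}
For a standard Brownian motion \(W\), let
\[
p(a,b,c)=P\{|W(s)|<cq(s)\text{ for all }s\in[a,b]\},
\]
and let \(c_\alpha(a,b)\) solve \(p=1-\alpha\). The \emph{Brownian critical value} is \(c_\alpha(a_n,b_n)\). For it we set \(\rho=0\).

The \emph{wild bootstrap} uses i.i.d.\ multipliers \(\xi_j\), independent of the data, with mean zero, variance one, and \(Ee^{\lambda|\xi|}<\infty\) for some \(\lambda>0\). Its critical value \(c_n^*\) is the conditional \((1-\alpha)\)-quantile of
\[
\sup_{t\in I}\frac{\bigl|\sqrt n\sum_{0<t_j\le t}\xi_j/n_j\bigr|}{q(H^*(t))}.
\]
Here \(H^*=\Hn\) or, in the studentized version, \(H^*(t)=n\sum_{0<t_j\le t}\xi_j^2/n_j^2\). Let \(H_\pm\) be the first strict ascending ladder height of the random walk with steps \(\pm\xi\), and set
\[
\rho_\pm=\frac{EH_\pm^2}{2EH_\pm},\qquad \rho=\frac{\rho_++\rho_-}2 .
\]

\emph{Efron's bootstrap} recomputes \((\Sn,\Hn)\) as \((S^*,H^*)\) from \(n\) observations drawn with replacement. Its critical value \(c_n^*\) is the conditional \((1-\alpha)\)-quantile of
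\[
\sup_{t\in I}\frac{\sqrt n\,|\psi(S^*(t))-\psi(\Sn(t))|}{|\psi'(S^*(t))|\,S^*(t)\,q(H^*(t))}.
\]
The denominator may instead be computed from the original data. In both versions we set \(\rho=2/3\).

\subsection{Regularity Conditions}

Conditions (A1)--(A3) are in force throughout.
\begin{enumerate}
\item[(A1)] \textbf{Sampling.} The pairs \((T_i,C_i)\) are i.i.d.\ with independent nonnegative components. The function \(S\) is continuous, and \(S(0)=1\).
\item[(A2)] \textbf{Range.} We have \(y(\tau)>0\) and \(0\le a<b<h(\tau)\).
\item[(A3)] \textbf{Shape.} The weight \(q\) is smooth and positive near \([a,b]\). The function \(\psi\) is smooth, with \(\psi'\ne0\), near \(\{S(t):a\le h(t)\le b\}\).
\item[(A4)] \textbf{Nondegeneracy, for the bootstrap only.} For the wild bootstrap, \(q'\neq0\) almost everywhere on \((a,b)\). For Efron's bootstrap, almost every \(s\in(a,b)\) satisfies \(\sigma(s)>1+s\) or \((1+s)q'(s)\ne q(s)\).
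\item[(A5)] \textbf{Smooth censoring, for fixed intervals only.} On \((a,b)\), \(\sigma\) agrees with a smooth function on \(\mathbb R\).
\end{enumerate}
When \(a>0\), (A3) admits the equal-precision weight and the log-log, logit and arcsine transformations. One always has \(1/y(t)\ge1+h(t)\), with strict inequality exactly when \(P(C<t)>0\). Hence (A4) holds for both classical bands, with one exception: Efron's bootstrap for the Hall--Wellner band when an initial part of the window precedes all censoring.

\section{Boundary Crossing on a Random Clock}

We compare a discrete walk with Brownian motion through solutions of the heat equation. The first step bounds the probability of visiting small sets at the boundary. These bounds then control the exit law and the remainder of the expansion.

\subsection{Preliminary Results}

Consider boundaries \(f_\pm=cq\pm\chi\), where \(\chi\) is smooth and \(\chi(0)=0\) if \(a=0\). We take \(\chi=0\) except in Section~\ref{sec:fixed}. Extend \(q>0\) and \(\chi\) smoothly to \(\mathbb R\), constant outside a compact set. Put
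\[
d_\pm(s,x)=f_\pm(s)\mp x,\qquad d=d_+\wedge d_-,
\]
and call \(\{d>0\}\) the strip. Let \(\zeta=\inf\{s\ge a:d(s,W(s))\le0\}\) and \(p=P(\zeta>b)\). Let \(\pi_\pm\) be the law of \(\zeta\) on \((a,\infty)\), restricted to exit through side \(\pm\).

Let \(u(s,x)\) be the probability that Brownian motion started at \((s,x)\) lies in the strip throughout \([s\vee a,b]\). Inside the strip, put \(u=1\) for \(s\ge b\). Define
\begin{equation}\label{eq:K}
g_\pm(s)=\mp u_x(s,\pm f_\pm(s)),\qquad
\mu=g_+\pi_++g_-\pi_-,\qquad
K=\int_a^b\sigma\,d\mu .
\end{equation}
All constants below are locally uniform in \((a,b,c)\). Here and in statements about continuity or differentiability, \(a\) is not varied when it equals zero.

For a center \(s_*\in[a,b+1]\), put
\[
D(s,x)=1\wedge\{|s-s_*|^{1/2}+|d(s,x)|\}.
\]
For \(r\le1\), an \emph{\(r\)-bump} at \(s_*\) is a smooth function \(\varphi\), supported within \(Cr^2\) of \(s_*\), with \(|\varphi^{(i)}|\le C_ir^{-2i}\). Its \emph{potential} \(U(s,x)\) is the expected value of \(\varphi\) at the exit time from \((s,x)\), restricted to one prescribed side.

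\begin{lemma}[Brownian estimates]\label{lem:pde}
\leavevmode
\begin{enumerate}
\item[(a)] From \((s,x)\) in the strip, the exit time has density at most \(C/\{t+d(s,x)^2\}\) at \(s+t\), for bounded \(t\).
\item[(b)] In the closed strip, for \(s\ge a\),
\[
|\partial_s^i\partial_x^jU|\le Cr^2(r+D)^{-2-2i-j},\qquad
|\partial_s^i\partial_x^ju|\le CD^{-2i-j}.
\]
In the second bound the center is \(b\).
\item[(c)] The derivatives of \(u\) and the densities of \(\pi_\pm\) depend continuously on \((a,b,c)\). The function \(p\) is continuously differentiable, and \(\partial_cp=\int q\,d\mu>0\). In particular, \(K\) is positive and continuous.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pde}. For \(s\ge a\), extend \(U\) and \(u\) across each boundary by their Taylor polynomials of degree eight in \(x\). The bounds in (b) persist up to that order within \(5\eta\) of the strip, provided \(r\ge r_0\) for \(U\) and \(b-s\ge r_0^2/2\) for \(u\).

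Put \(m_b(s)=|s-b|^{-1/2}\). Put \(m_a(s)=|s-a|^{-1/2}\) if \(a>0\), and \(m_a=1\) if \(a=0\). By the lemma, \(g_\pm\le Cm_b\), and \(\pi_\pm\) has density at most \(Cm_a\).

On the \emph{cell} \([a+j\eta,a+(j+1)\eta)\), \(j\in\mathbb Z\), define
\[
\omega=\eta+\sigma(a+(j+2)\eta)-\sigma(a+(j-1)\eta),
\quad\text{and put}\quad
\Omega=\int_0^b\omega\,m_am_b\,ds .
\]
Since \(\sigma\) is monotone, the values of \(\omega\) on the cells of a bounded interval have a bounded sum. Hence \(\eta/C\le\Omega\le C\sqrt\eta\). Moreover, \(\Omega\le C\eta\) if \(\sigma\) is Lipschitz near \(b\) and, when \(a>0\), near \(a\).

Now let \(\bx_k=(s_k,x_k)\) be adapted to a filtration \((\mathcal F_k)\), with \(\bx_0=0\). Write \(\Delta\) for the forward difference, \(E_k=E(\cdot\mid\mathcal F_k)\) and \(v_k=E_k\Delta s_k\). Put
\[
\nu=\min\{k:s_k\ge a\},\qquad \nu'=\min\{k:s_k\ge b-r_0^2\}.
\]
For the rest of this section we assume the following, for a constant \(\gamma\), adapted variables \(|\delta_k|\le\eta\), and a stopping time \(\kappa\ge\nu\).
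\begin{enumerate}
\item[(M1)] \(\eps^2\le\Delta s_k\le\eta^2\) and \(|\Delta x_k|\le\eta\).
\item[(M2)] \(|E_k\Delta x_k|\le\eta^2v_k\) and \(|E_k(\Delta x_k)^2-(1+\delta_k)v_k|\le\eta^2v_k\).
\item[(M3)] \(\bigl|E_k\{\frac16(\Delta x_k)^3-\frac12\Delta x_k\Delta s_k\}-\gamma\eps\sigma(s_k)v_k\bigr|\le\eta\,\omega(s_k)v_k\).
\item[(M4)] \(d(\bx_k)\ge-\eta\) for \(\nu\le k<\kappa\), and \(d(\bx_\kappa)\le\eta\).
\end{enumerate}
On \(\{\kappa>\nu\}\) we also have \(d(\bx_\kappa)\ge-3\eta\). Let \(B_\pm\) be the event that \(\nu<\kappa<\nu'\) and \(d_\pm(\bx_\kappa)\le\eta\).

Two calculations will be used repeatedly. First, let \(F\) solve \(F_s+\frac12F_{xx}=0\), or be an extension of a solution as above. Suppose that \(|\partial_s^i\partial_x^jF|\le MR^{-2i-j}\) near \(\bx_k\) for \(1\le2i+j\le4\), where \(r_0\le R\le C\). Then
\begin{equation}\label{eq:step}
\begin{aligned}
E_k\Delta F(\bx_k)
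&=v_k\bigl\{\tfrac12\delta_kF_{xx}+\gamma\eps\sigma(s_k)F_{xxx}\bigr\}
+O\Bigl(Mv_k\Bigl\{\frac{\eta\,\omega(s_k)}{R^3}+\frac{\eta^2}{R^4}\Bigr\}\Bigr)\\
&=O(Mv_k\eta R^{-3}).
\end{aligned}
\end{equation}
To see this, expand to order three, counting \(\Delta s_k\) as order two. Then substitute \(F_s=-\frac12F_{xx}\) and \(F_{sx}=-\frac12F_{xxx}\). Within \(\eta\) of the strip these identities hold up to \(O(M\eta^2R^{-4})\) and \(O(M\eta R^{-4})\), which suffices.

Second, write \(D_k=D(\bx_k)\), and let \(k\) run between two stopping times within a bounded range of the clock. Suppose that \(P(\min_kD_k\le R)\le QR^N\) for all \(R\ge r\), where \(r\ge r_0\). The steps with \(D_k\le R\) use at most \(3R^2\) units of the clock when \(R<1\). Summing over dyadic \(R\) therefore gives, for \(L\ge0\),
\begin{equation}\label{eq:sum}
E\sum_kv_k(r+D_k)^{-2-L}+E\max_k(r+D_k)^{-L}
\le CQ\times
\begin{cases}
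r^{N-L},&L>N,\\ \ell,&L=N,\\ 1,&L<N.
\end{cases}
\end{equation}

\subsection{Control near the Boundary}

\begin{lemma}[Visits to small sets]\label{lem:ball}
Let \(R\ge r_0\).
\begin{enumerate}
\item[(a)] If \(a>0\), then, uniformly in \(x\),
\[
P\{|s_k-a|^{1/2}+|x_k-x|\le R\text{ for some }k\le\nu\}\le CR,
\]
and \(P(x_\nu\le x)=P\{W(a)\le x\}+\Ot(\eps)\).
\item[(b)] For every center \(s_*\in(a,b+1]\),
\[
P\{\kappa>\nu,\ D_k\le R\text{ for some }k\in[\nu,\kappa]\}\le Cm_a(s_*)R^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In this part let \(D\) be the displayed distance to \((a,x)\), capped at one. Let \(Q\) be the supremum over \(R\ge r_0\) of \(R^{-1}P(\min_{k\le\nu}D_k\le R)\). It is finite.

Fix \(r\in[r_0,1)\), and let \(F(s,\cdot)\) be \(r\) times the normal density with mean \(x\) and variance \(a+2r^2-s\). Then \(F\ge0\), \(F\ge1/C\) on \(\{D\le r\}\), and \(F(0,0)\le Cr\). By \eqref{eq:step}, its drift is \(O\{v_k\eta r(r+D_k)^{-4}\}\). Stop at the first visit to \(\{D\le r\}\) or at \(\nu\). Then \eqref{eq:sum} bounds the probability of a visit by \(Cr+C\eta Q\). Thus \(Q\le C+CQ/\ell\), and \(Q\) is bounded.

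Next take \(F(s,x')=\Phi\{(x-x')/\sqrt{a+r_0^2-s}\}\), with \(\Phi\) the standard normal distribution function. Its total expected drift up to \(\nu\) is \(O(\eta\ell)\). Also \(|F(\bx_\nu)-\one\{x_\nu\le x\}|\le Cr_0/(r_0+D_\nu)\), which has expectation \(O(r_0\ell)\). This proves (a).

(b) Let \(Q\) be the supremum over \(R\ge r_0\) of the probability divided by \(R^2\). Take a nonnegative \(r\)-bump equal to one on \([s_*-r^2,s_*+2r^2]\), and let \(U\) be the sum of its two potentials. Brownian motion within \(r\) of the boundary exits within time \(r^2\) with probability at least \(1/C\). Hence \(U(\bx_k)\ge1/C\) when \(D_k\le r\). At all points visited up to \(\kappa\), we have \(U\ge-C\eta r^2(r+D)^{-3}\).

By (a), or trivially if \(a=0\),
\[
E\{|U(\bx_\nu)|;\kappa>\nu\}\le Cr^2E(r+D_\nu)^{-2}\le Cr^2m_a(s_*).
\]
The drift is \(O\{v_k\eta r^2(r+D_k)^{-5}\}\). Stop at the first visit, at \(\kappa\), or once the clock has passed the support of the bump. Then \eqref{eq:sum} bounds the probability of a visit by \(Cr^2m_a(s_*)+C\eta rQ\). Thus \(Q\le Cm_a(s_*)+CQ/\ell\).
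\end{proof}

\begin{lemma}[The exit law]\label{lem:exit}
Suppose that \(|\Psi|\le Cm_b\) and \(|\Psi'|\le Cm_b^3\) on \([a,b)\), and that \(\beta\) has bounded supremum and total variation. Then
\[
E\{\Psi(s_\kappa)\beta(s_\kappa);B_\pm\}=\int_a^b\Psi\beta\,d\pi_\pm+\Ot(\eps).
\]
\end{lemma}

\begin{proof}
Let \(\varphi\) be an \(r\)-bump with \(r\ge r_0\) and potential \(U\). Shifting its center if necessary, assume \(s_*\ge a+r^2\). Then \(m=m_a(s_*)\) satisfies \(rm\le1\). We claim that
\begin{equation}\label{eq:bump}
E\{\varphi(s_\kappa);\kappa>\nu,\ d_\pm(\bx_\kappa)\le\eta\}=\int\varphi\,d\pi_\pm+\Ot(\eps rm).
\end{equation}
At exit, \(U\) differs from its boundary value by at most \(C\eta r^2(r+D_\kappa)^{-3}\). This error and the drift contribute \(O(\eta rm)\), by Lemma~\ref{lem:ball}(b) and \eqref{eq:sum}.

If \(a>0\), we must also compare the initial values. Replacing \(s_\nu\) by \(a\) costs
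\[
C\eta^2r^2E(r+D_\nu)^{-4}\le C\eta^2r^2m^3\le C\eta rm .
\]
The supremum and variation of \(U(a,\cdot)\) are \(O(rm)\). By Lemma~\ref{lem:ball}(a), replacing \(\{\kappa>\nu\}\) by \(\{d(a,x_\nu)>0\}\) and then \(x_\nu\) by \(W(a)\) costs \(\Ot(\eps rm)\). This proves \eqref{eq:bump}.

Now take an interval in \([b-R^2,b]\cap[a,b]\), with \(R\ge r_0\). Its indicator lies between two sums of \(O(\ell)\) bumps with radii in \([r_0,CR]\), and the sums can be chosen to differ only within \(r_0^2\) of the endpoints. For small \(R\), the relevant values of \(m_a\) are bounded. For other \(R\), use \(rm\le1\). In either case the two exit probabilities of the interval differ by \(\Ot(\eps R)\).

On \([b-R^2,b-R^2/4]\), the supremum and variation of \(\Psi\beta\) are \(O(1/R)\). Integrate by parts and sum over dyadic \(R\). The omitted Brownian integral over \([b-r_0^2,b]\) is \(O(r_0)\).
\end{proof}

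\subsection{Expansion of the Crossing Probability}

Define the skewness coefficient
\begin{align*}
\Xi={}&u_{xxx}(0,0)\int_0^a\sigma+E\{u_{xxx}(a,W(a));\zeta>a\}\int_a^b\sigma\\
&-E\Bigl\{u_{xxx}(\zeta,W(\zeta))\int_\zeta^b\sigma;\ a<\zeta<b\Bigr\}.
\end{align*}
It is continuous in \((a,b,c)\) by Lemma~\ref{lem:pde}. It vanishes when \(\chi=0\), because \(u_{xxx}\) is then odd in \(x\). Also put
\[
\mathcal V=\frac12E\sum_{k<\nu}\delta_kv_ku_{xx}(s_k-r_0^2,x_k)
+\frac12E\sum_{\nu\le k<\kappa\wedge\nu'}\delta_kv_ku_{xx}(\bx_k).
\]

\begin{proposition}[Crossing expansion]\label{prop:cross}
For \(|b'-b|\le\eta^2\),
\[
P(s_\kappa>b')=p+\gamma\eps\Xi+\mathcal V-\sum_\pm E\{g_\pm(s_\kappa)d_\pm(\bx_\kappa);B_\pm\}+\Ot(\eps\Omega).
\]
\end{proposition}

\begin{proof}
There are two phases. In the first, which is absent if \(a=0\), the index runs from \(0\) to \(\nu\). There we take \(F(s,x)=u(s-r_0^2,x)\), \(s_*=a\) and \(N=1\). In the second, on \(\{\kappa>\nu\}\), the index runs from \(\nu\) to \(\kappa\wedge\nu'\). There we take \(F=u\), \(s_*=b\) and \(N=2\).

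In both phases \eqref{eq:sum} holds with bounded \(Q\). With \(R=r_0+D\), we also have
\[
|\partial_s^i\partial_x^jF|\le CR^{2-N-2i-j},\qquad 1\le2i+j\le8 .
\]
For the second phase this is Lemma~\ref{lem:pde}. In the first, \(F\) is a Gaussian convolution of the function \(u_a\) that equals \(u(a,\cdot)\) in the strip and zero outside. This function is continuous and smooth except for two kinks, which gives the bound.

Put \(\Gamma(s)=\gamma\eps\int_s^{s_*}\sigma\) and \(\widetilde F=F+\Gamma F_{xxx}\). We have \(|\Gamma|\le C\eps R^2\) and
\[
\Delta\Gamma(s_k)=-\gamma\eps\{\sigma(s_k)+O(\omega(s_k))\}\Delta s_k .
\]
Apply \eqref{eq:step} to \(F\) and to \(F_{xxx}\). The terms containing \(\gamma\) cancel, and
\[
E_k\Delta\widetilde F(\bx_k)=\tfrac12\delta_kv_kF_{xx}
+O\bigl(v_k\{\eta\,\omega(s_k)R_k^{-1-N}+\eta^2R_k^{-2-N}\}\bigr).
\]
The last error sums to \(O(\eta^2\ell)\). For a cell \(\mathcal I\), dyadic summation gives
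\begin{align*}
E\sum_{s_k\in\mathcal I}v_kR_k^{-1-N}
&\le C\sum_{r\ge r_0\text{ dyadic}}\frac{|\mathcal I\cap[s_*-r^2,s_*]|+\eta^2}{r}\\
&\le C\int_{\mathcal I\cap[0,s_*]}\frac{ds}{\sqrt{s_*-s}}+C\eta .
\end{align*}
So the other error sums to \(O(\eta\Omega)\). The total drift of the two phases is therefore \(\mathcal V+\Ot(\eps\Omega)\).

It remains to evaluate \(\widetilde F\) at the ends of the phases. Initially it equals \(p\) plus \(\gamma\eps\) times the first term of \(\Xi\), up to \(O(r_0^2)\). At the end of the first phase it differs from \(u_a(x_\nu)\) by at most \(Cr_0^2/R_\nu\), which has expectation \(\Ot(\eps^2)\).

At the start of the second phase,
\[
E\{u(\bx_\nu);\kappa>\nu\}=Eu_a(x_\nu)+\Ot(\eps^2).
\]
Indeed, the events \(\{\kappa>\nu\}\) and \(\{d(a,x_\nu)>0\}\) differ on a set of probability \(O(r_0)\), and there \(u=O(\eta)\). By Lemma~\ref{lem:ball}(a), the term \(\Gamma u_{xxx}\) contributes \(\gamma\eps\) times the second term of \(\Xi\), up to \(\Ot(\eps^2)\).

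At the end, on \(\{\kappa\ge\nu'\}\), Lemma~\ref{lem:pde} gives \(\widetilde F=1+O(r_0^2R^{-2})\). On \(B_\pm\),
\[
\widetilde F(\bx_\kappa)=g_\pm(s_\kappa)d_\pm(\bx_\kappa)
+\Gamma(s_\kappa)u_{xxx}(s_\kappa,\pm f_\pm(s_\kappa))+O(\eta^2R^{-2}).
\]
Both errors have expectation \(\Ot(\eps^2)\). Lemma~\ref{lem:exit} evaluates the middle term and produces the third term of \(\Xi\). Finally, \(P(\kappa\ge\nu')=P(s_\kappa>b')+O(r_0^2)\) by Lemma~\ref{lem:ball}(b).
\end{proof}

\section{From Boundary Crossing to Confidence Bands}

\subsection{Uniform Control of the Greenwood Component}

From now on \(s_k=\Hn(t_k)\) and \(e_k=\sqrt n/n_k\). Let \(\mathcal G_n\) be the event that no failure time is tied and that \(Y_n/n\) and \(N_n/n\) are uniformly within \(\eps\ell\) of their expectations. Its complement is negligible by the Dvoretzky--Kiefer--Wolfowitz inequality. The influence function of \cite[Theorem~7]{rod} can be written as
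\[
\phi_{H,t}(Z)=\frac{\Delta\one\{X\le t\}}{y(X)^2}-2\int_0^{X\wedge t}\frac{d\Lambda}{y^2}+h(t).
\]

\begin{lemma}[The Greenwood clock]\label{lem:clock}
Put \(V_n=\sqrt n(\Hn-h)\). On \(\mathcal G_n\), up to time \(\tau\), we have \(|\Hn-h|+|\widehat\Lambda_n-\Lambda|\le C\eps\ell\) and
\begin{equation}\label{eq:scale}
|e_j/\eps-\sigma(s_k)|\le\omega(s_k)\qquad\text{if }|s_j-s_k|\le\eta/2 .
\end{equation}
Each moment of \(\one_{\mathcal G_n}\sup|V_n|\) is bounded. Outside a negligible event,
\[
V_n(t)=n^{-1/2}\sum_{i=1}^n\phi_{H,t}(Z_i)+\Ot(\eps)\qquad\text{uniformly in }t\le\tau .
\]
\end{lemma}

\begin{proof}
Write \(y_n=Y_n/n\). On \(\mathcal G_n\) we have \(\Hn=\int y_n^{-2}\,dN_n/n+O(1/n)\). Replace \(y_n\) by the monotone function \(y\) and integrate by parts. This bounds \(|\Hn-h|\) by a constant times the two uniform empirical errors, plus \(O(1/n)\). The same argument applies to \(\widehat\Lambda_n\). The first bound and the moment bounds follow. So does \eqref{eq:scale}, since \(1/y(t)\) lies between the one-sided limits of \(\sigma\) at \(h(t)\).

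As in \cite{rod}, Taylor expansion of \(y_n^{-2}\) gives the linear term, a remainder \(O(\eps^2\ell^2)\), and the cross term
\[
-2\int\frac{y_n-y}{y^3}\Bigl\{\frac{dN_n-Y_n\,d\Lambda}n+(y_n-y)\,d\Lambda\Bigr\}.
\]
Restrict this integral to \(\{|y_n-y|\le\eps\ell\}\). Its first part is then a martingale with jumps \(O(\eps^3\ell)\) and predictable variation \(O(\eps^4\ell^2)\). By Bernstein's inequality for martingales, it is uniformly \(O(\eps^2\ell^2)\) outside a negligible event. The second part has the same order.
\end{proof}

The functions \(\phi_{H,t}\) are sums of bounded processes monotone in \(t\), so they form a Donsker class. Hence \(V_n\) and \(\sqrt n(\Lambda-\widehat\Lambda_n)\) converge jointly to a continuous centered Gaussian process.

\begin{remark}[Negligible events]\label{rem:negl}
In the applications, the pathwise bounds behind (M1)--(M4) hold outside a negligible event \(\mathcal N\). They can be enforced everywhere as follows. Replace a step violating (M1) by \((\eps^2,0)\). From the first \(k\) with \(P(\mathcal N\mid\mathcal F_k)>n^{-10}\) or \(s_k>b+\eta\), use steps \((\eps^2\sigma(s_k)^2,\eps\sigma(s_k)\xi'_k)\) and the exit rule \(d\le0\). Here the \(\xi'_k\) are i.i.d., bounded and standardized, with third moment \(6\gamma\). By Doob's inequality, the path before clock time \(b+\eta\) changes only on a negligible event. The earlier conditional moments change by \(O(n^{-4})\). We make this modification without further comment.
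\end{remark}

\subsection{Brownian Critical Values}

\begin{theorem}[Coverage expansion and the one-sixth correction]\label{thm:brown}
Assume \textup{(A1)--(A3)}, and let \(I\) be a Greenwood window. Then, locally uniformly in \((a,b,c)\),
\[
P\{\mathcal C_n(c)\}=p(a,b,c)+\Bigl(\frac16-\theta\Bigr)\frac K{\sqrt n}+\Ot(n^{-3/4}).
\]
If \(\sigma\) is Lipschitz near \(b\) and, when \(a>0\), near \(a\), the remainder is \(\Ot(n^{-1})\).
\end{theorem}

\begin{proof}
\emph{Step 1: the walk.}
Let \(x(t)=\sqrt n\{\Lambda(t)-\widehat\Lambda_n(t)\}\), stopped at \(\tau\) or when the risk set empties. Put \(x_k=x(t_k)\), and let \(\mathcal F_k\) be the observed history at \(t_k\).

With \(e=\sqrt n/Y_n\), the pair \(([x],x)\) has generator
\[
eF_x(s,x)+F(s+e^2,x-e)-F(s,x)
\]
per unit of \(Y_n\,d\Lambda\). Applied to \(x\), \(x^2-s\) and \(x^3/6-xs/2\), it gives \(0\), \(0\) and \(e^3/3\). Also \(\Delta s_k=e_{k+1}^2\{1+O(1/n)\}\). Optional stopping and \eqref{eq:scale} thus give (M2) and (M3), with \(\delta_k=0\) and \(\gamma=1/3\).

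By the time-change theorem for counting processes, \(\mathsf E_{k+1}=\int_{t_k}^{t_{k+1}}Y_n\,d\Lambda\) is standard exponential given \(\mathcal F_k\). (It is completed by independent randomization if no further failure occurs.) Outside a negligible event all these variables are at most \(\ell^2\). Since \(n_{k+1}\le Y_n\le n_k\) between the two failures,
\begin{equation}\label{eq:exp}
\Delta x_k=e_k(\mathsf E_{k+1}-1)+\Ot(\eps\,\omega(s_k)),
\end{equation}
and \(|\Delta x_k|\le C\eps\ell^2\). Thus (M1) holds.

\emph{Step 2: the exit rule.}
We have \(-\log\Sn=\widehat\Lambda_n+\Hn/(2n)+O(n^{-2})\). Solve the band inequality for \(\Lambda(t)\), to second order in its half-width. The quadratic term is the same for both limits. Hence, on \([t_k,t_{k+1})\), the inequality reads \(A_k^-\le x(t)\le A_k^+\), where the \(\mathcal F_k\)-measurable limits satisfy
\begin{equation}\label{eq:limits}
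A_k^\pm=\pm\{cq(s_k)-\theta e_k\}+\eps\beta(s_k)+\Ot(\eps^2).
\end{equation}
Here
\[
\beta(s)=\frac s2+\frac{c^2q(s)^2}2\Bigl\{1+\frac{S\psi''(S)}{\psi'(S)}\Bigr\},
\qquad S=\exp\Bigl(-\int_0^s\frac1\sigma\Bigr),
\]
is deterministic and Lipschitz.

Between failures, \(x(t)\) increases from \(x_k\) to \(x_{k+1}+e_{k+1}\). Accordingly put
\[
z_k^-=\frac{x_k-A_k^-}{e_k},\qquad z_k^+=\frac{A_{k-1}^+-e_k-x_k}{e_k}.
\]
Let \(\kappa=\nu\) if \(x_\nu\notin[A_\nu^-,A_\nu^+]\). Otherwise let \(\kappa\) be the first \(k>\nu\) with \(z_k^+<0\) or \(z_k^-<0\). Then (M4) holds, and
\[
\{s_\kappa>b+\eta^2\}\subseteq\mathcal C_n(c)\subseteq\{s_\kappa>b\}.
\]
Proposition~\ref{prop:cross} applies, with \(\Xi=\mathcal V=0\).

\emph{Step 3: two harmonic functions.}
For \(z<0\) put \(w_+(z)=-z-1\) and \(w_-(z)=-z-\frac13\). For \(z\ge0\) put \(w_+(z)=0\), and define \(w_-\) by the renewal equation \(w_-(z)=\int_0^1w_-(z-v)\,dv\).

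The function \(\int_0^1(1-v)w_-(z-v)\,dv\) has derivative zero for \(z>0\) and vanishes at \(z=0\). Therefore
\[
w_-(z)=\int_0^1v\,w_-(z-v)\,dv\qquad(z\ge0).
\]
This kernel has mass \(\frac12\), so \(w_-\) decays exponentially. Both functions are Lipschitz on each side of zero. For a standard exponential \(\mathsf E\),
\begin{equation}\label{eq:harm}
Ew_\pm\{z\mp(\mathsf E-1)\}=w_\pm(z)\qquad(z\ge0).
\end{equation}
For \(w_+\) this is lack of memory. For \(w_-\), integrate \(\{e^{-z}w_-(z)\}'=-e^{-z}w_-(z-1)\) over \([z,\infty)\).

\emph{Step 4: the overshoot.}
We claim that
\begin{equation}\label{eq:over}
E\{g_\pm(s_\kappa)e_\kappa w_\pm(z_\kappa^\pm);B_\pm\}=\Ot(\eps\Omega).
\end{equation}
On \(\{\kappa>\nu\}\), telescope \(\Theta_k=g_\pm(s_k)e_kw_\pm(z_k^\pm)\) from \(\nu+1\) to \(\kappa\wedge\nu'\). Steps with \(z_k^\pm>\ell^3\), and exits through the other side, contribute less than any power of \(1/n\).

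If \(0\le z_k^\pm\le\ell^3\), then \eqref{eq:scale}--\eqref{eq:limits} give
\[
z_{k+1}^\pm=z_k^\pm\mp(\mathsf E_{k+1}-1)+\Ot(\omega(s_k)).
\]
The error bound is \(\mathcal F_k\)-measurable, and \(\mathsf E_{k+1}\) has a bounded conditional density. So the error carries the argument across the jump of \(w_\pm\) with probability \(\Ot(\omega(s_k))\). With \eqref{eq:harm}, this yields
\[
E_k\Delta\Theta_k=\Ot\bigl(\eps\{\omega m_b+\eta^2m_b^3\}(s_k)\bigr).
\]
A clock interval \([s,s+r_0^2]\) contains \(\Ot(1)\) steps. By Lemma~\ref{lem:ball}(b), it contains a step of the present kind with probability at most \(Cr_0^2m_a(s+r_0^2)\). The total drift is therefore
\[
\Ot\Bigl(\eps\int_a^{b-r_0^2}(\omega m_b+\eta^2m_b^3)\,m_a\,ds\Bigr)=\Ot(\eps\Omega).
\]
The same lemma shows that the terms at \(\nu+1\) and at \(\nu'\) have expectation \(\Ot(\eps r_0)\). This proves \eqref{eq:over}.

\emph{Step 5: conclusion.}
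On \(B_+\) and \(B_-\), respectively, with all functions evaluated at \(s_\kappa\),
\begin{align*}
-d_+(\bx_\kappa)&=e_\kappa w_+(z_\kappa^+)-\theta\eps\sigma+\eps\beta+\Ot(\eps\omega),\\
-d_-(\bx_\kappa)&=e_\kappa w_-(z_\kappa^-)+(\tfrac13-\theta)\eps\sigma-\eps\beta+\Ot(\eps\omega).
\end{align*}
Insert these in Proposition~\ref{prop:cross}. Use \eqref{eq:over}, and apply Lemma~\ref{lem:exit} to \(\sigma\), \(\beta\) and \(\omega\). Since \(g_+\pi_+=g_-\pi_-=\mu/2\), the terms in \(\beta\) cancel. The coverage is thus \(p+(\frac16-\theta)\eps K+\Ot(\eps\Omega)\). The bounds on \(\Omega\) complete the proof.
\end{proof}

\subsection{Bootstrap Critical Values}

Random signs and Poisson multipliers live on a lattice, so their overshoot over a fixed level has no limit law. A slowly moving level restores one. The following lemma is proved in Appendix~\ref{app:over}.

\begin{lemma}[Overshoot over a moving level]\label{lem:moving}
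Let \(\Sigma_j=\xi_1+\cdots+\xi_j\). Suppose that \(z_n\to\infty\) and \(z_n^2|\lambda_n|\to L\in(0,\infty)\). Let \(o_{n,j}\) be random variables with \(\max_{j\le Mz_n^2}|o_{n,j}|\to0\) in probability for every \(M\). Consider the overshoot of \(\Sigma_j\) at its first passage above \(z_n+\lambda_nj+o_{n,j}\).

These overshoots are tight. Each of their limit laws is within total variation distance \(\epsilon(L)\) of the law with density \(P(H_+>\cdot)/EH_+\), where \(\epsilon(L)\to0\) as \(L\to\infty\).
\end{lemma}

In the next two theorems, \(K\) and \(\partial_cp\) are evaluated at \(c=c_\alpha(a,b)\).

\begin{theorem}[Bootstrap bands]\label{thm:boot}
Assume \textup{(A1)--(A4)}. For either bootstrap, studentized or not, and for either kind of interval,
\begin{equation}\label{eq:quantile}
c_n^*=c_\alpha(a_n,b_n)-\frac{\rho K}{\sqrt n\,\partial_cp}+o(n^{-1/2})
\qquad\text{uniformly on }\mathcal G_n .
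\end{equation}
For a Greenwood window, \(P\{\mathcal C_n(c_n^*)\}\) is given by \eqref{eq:main}.
\end{theorem}

\begin{proof}
Fix any sequence of data sets in \(\mathcal G_n\) and any \(c_n\to c\). Until the last paragraph, probabilities refer to resampling. We show that the bootstrap statistic is at most \(c_n\) with probability
\begin{equation}\label{eq:bootcdf}
p(a_n,b_n,c_n)+\eps\rho K+o(\eps).
\end{equation}
Section~3 is applied with parameters \((a_n,b_n,c_n)\) and the clock \(s_k\), which is now deterministic.

\emph{Step 1: the walks.}
For the wild bootstrap take \(x_k=\sum_{j=1}^ke_j\xi_j\). Then (M1)--(M3) hold with \(\delta_k=0\) and \(\gamma=E\xi^3/6\).

For Efron's bootstrap, let \(n_j^*\) and \(d_j^*\) be the resampled numbers at risk and failing at \(t_j\). Let \(\mathcal F_k\) be generated by these variables for \(j\le k\), together with \(n_{k+1}^*\). Given \(\mathcal F_{j-1}\), the count \(d_j^*\) is binomial with parameters \(n_j^*\) and \(1/n_j\). Put \(G_j=\sqrt n(n_j^*/n_j-1)\) and
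\[
x_k=\sqrt n\sum_{j=1}^k\Bigl(\frac1{n_j}-\frac{d_j^*}{n_j^*}\Bigr)
=\sum_{j=1}^k\frac{\sqrt n}{n_j^*}\,(1-d_j^*+\eps G_j).
\]
Outside a negligible event, \(\max|G_j|\le C\ell\) and \(\max d_j^*\le\ell^2\). Hence (M1)--(M3) hold with \(\delta_k=n_{k+1}/n_{k+1}^*-1\) and \(\gamma=-1/6\). The conditional second moment of \(d_j^*\) is \(2+\Ot(\eps)\), so Bernstein's inequality also gives
\[
\sqrt n\log(S^*/\Sn)(t_k)=x_k-\eps s_k/2+\Ot(\eps^2).
\]

Put \(V_k^*=\sqrt n\{H^*(t_k)-s_k\}\) in the studentized versions and \(V_k^*=0\) otherwise. As in \eqref{eq:limits}, the constraint at \(t_k\) confines \(x_k\) between the limits
\begin{equation}\label{eq:bootlimits}
\pm c_n\{q(s_k)+\eps q'(s_k)V_k^*\}+\eps\beta^*(s_k)+\Ot(\eps^2),
\end{equation}
with \(\beta^*\) deterministic and Lipschitz. Let \(\kappa\ge\nu\) be the first violation. Outside a negligible event \(\max|V_k^*|\le\ell^2\), so (M4) holds. After the modification of Remark~\ref{rem:negl}, \(\max|V_k^*|\) and \(\max|G_k|\) are bounded in \(L^4\). This follows from Doob's inequality in the wild case and from the Dvoretzky--Kiefer--Wolfowitz inequality in Efron's case.

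On the clock \(s_k\), the processes \((x,V^*,G)\) converge to a centered Gaussian process \((W,V,G)\). In the wild case this is Donsker's theorem, with \(G=0\). In Efron's case the empirical subdistribution functions converge uniformly along our sequence. So the resampled empirical processes have the same limit as the original ones, and the linearization of Lemma~\ref{lem:clock} applies to the resample; cf.\ \cite{akritas}. The exit time and side converge jointly with these processes.

\emph{Step 2: terms that cancel.}
By \eqref{eq:sum}, \(E\{g_\pm(s_\kappa)^{3/2};B_\pm\}\) is bounded. So is the expected sum of \(v_k|u_{xx}|^{3/2}\) over the terms of \(\mathcal V\). With the \(L^4\) bounds, this gives uniform integrability. Divided by \(\eps\), the term \(\mathcal V\) and the contribution of \(V^*\) therefore converge to
\[
-\frac12E\int_0^{\zeta\wedge b}G(s)u_{xx}(s,W(s))\,ds
\quad\text{and}\quad
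cE\{(g_+q'V)(\zeta);a<\zeta<b\}.
\]
Both vanish, because \((W,V,G)\) and \(-(W,V,G)\) have the same law. The contributions of \(\beta^*\) cancel by Lemma~\ref{lem:exit}. Let \(e_\kappa\mathcal O\) be the amount by which \(x_\kappa\) passes its limit in \eqref{eq:bootlimits}. It remains to prove that
\begin{equation}\label{eq:bootover}
E\{g_\pm(s_\kappa)(e_\kappa/\eps)\,\mathcal O;B_\pm\}\longrightarrow\rho_\pm K/2,
\end{equation}
where in Efron's case \(\rho_\pm\) refers to \(\xi=1-\mathrm{Poisson}(1)\). The mean of these two constants is \(2/3\); see Remark~\ref{rem:rho}.

\emph{Step 3: moments of the overshoot.}
Suppose that the walk is within \(m\eps\) of a limit, where \(1\le m\le\ell^3\). Over the next \(C_1m^2\) steps the limit moves by \(o(\eps)\). The increment of the walk is centered, with variance of order \(C_1m^2\eps^2\) and fourth moment at most a constant times the squared variance. By the Paley--Zygmund inequality for its positive and negative parts, exit occurs in these steps with probability at least \(1/C\), once \(C_1\) is large.

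The expected number of such visits before exit is thus \(O(m^2)\). The steps have conditional exponential tails on the scale \(\eps\). Hence
\[
E(\mathcal O^4;B_\pm)\le C\sum_mm^2e^{-m/C}\le C,
\]
and the variables in \eqref{eq:bootover} are uniformly integrable.

\emph{Step 4: the law of the overshoot.}
Fix \(L_1\), and let \(\iota\ge\nu\) be the first index at which the walk is beyond a limit or within \(L_1\sqrt\eps\) of one. Then \(s_\kappa-s_\iota\to0\) in probability, and the sides agree with probability tending to one. We may restrict \(s_\iota\) to a compact subset of \((a,b)\).

At most \(C\eps^{-2/3}\) cells have \(\omega>\eps^{2/3}\). By Lemma~\ref{lem:ball}(b) with \(R=C\sqrt\eta\), each contains \(s_\iota\) with probability \(O(\eta)\). So we may also assume that \(\omega(s_\iota)\le\eps^{2/3}\).

Condition on \(\mathcal F_\iota\) and consider the next \(M/\eps\) steps, measured in units of \(e_\iota\). Replacing their scale factors by \(e_\iota\) causes a martingale error of variance \(O(\eps^{-1}\eps^{4/3})\), which tends to zero. In Efron's case \(G_j\) changes by \(o_p(1)\). Moreover, the conditional law of each \(d_j^*\) has relative entropy \(\Ot(\eps^2)\) with respect to \(\mathrm{Poisson}(1)\). The whole block can therefore be coupled to equal i.i.d.\ Poisson variables with probability tending to one.

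Consequently, uniformly in \(j\le M/\eps\), the distance to the limit on side \(\pm\) at step \(\iota+j\) is
\[
z+\lambda j\mp\Sigma_j+o_p(1),\qquad
z\sim\frac{L_1}{\sigma(s_\iota)\sqrt\eps},\qquad
\frac\lambda\eps=cq'(s_\iota)\sigma(s_\iota)\mp G_\iota .
\]
The limit law of \(\lambda/\eps\) does not depend on \(L_1\). We check that it has no atom at zero. In the wild case this is (A4). In Efron's case, let \(Y\) and \(M\) be one subject's risk indicator and failure martingale. As in \cite{rod},
\[
E\Bigl\{Y(r)\int_0^t\frac{dM}y\Bigr\}=-y(r)h(r\wedge t).
\]
Hence \(G-W\) is independent of \(W\), and its variance at \(s\) is \(\sigma(s)-1-s\). Given \(W\), the limit of \(\lambda/\eps\) is thus normal with mean \(c(q'\sigma-q)(\zeta)\) and variance \(\sigma(\zeta)-1-\zeta\). By (A4), these almost surely do not both vanish.

Apply Lemma~\ref{lem:moving} conditionally, and then let \(L_1\to\infty\). On \(B_\pm\), the overshoot \(\mathcal O\) is asymptotically independent of \(s_\kappa\), with limiting density \(P(H_\pm>\cdot)/EH_\pm\). This density has mean \(\rho_\pm\). Since \(\sigma\) is almost everywhere continuous, \eqref{eq:bootover} follows, and with it \eqref{eq:bootcdf}.

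Finally, apply \eqref{eq:bootcdf} with \(c_n=c_\alpha(a_n,b_n)+z\eps\), for fixed \(z\) on either side of \(-\rho K/\partial_cp\). This gives \eqref{eq:quantile}, uniformly because the data sequence was arbitrary. The events \(\mathcal C_n(c)\) increase with \(c\), and \(\mathcal G_n^c\) is negligible. Theorem~\ref{thm:brown} now gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Values of \(\rho\)]\label{rem:rho}
Random signs have \(H_\pm=1\), so \(\rho=1/2\). Expanding the Wiener--Hopf factorization at the origin gives \(\rho_+-\rho_-=E\xi^3/3\). Centered Poisson multipliers have \(H_-=1\), so \(\rho_-=1/2\), \(\rho_+=5/6\) and \(\rho=2/3\). The normal value \(0.5826\) is Chernoff's constant \cite{chernoff,siegmund}.
\end{remark}

\subsection{Fixed Time Intervals}\label{sec:fixed}

On a fixed interval, the window and the critical value fluctuate at order \(n^{-1/2}\) and are correlated with the coverage event. The critical value is also not adapted. We handle both points by tilting the model along the influence function of the Greenwood component.

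\begin{theorem}[Fixed intervals]\label{thm:fixed}
Assume \textup{(A1)--(A3)} and \textup{(A5)}, and let \(I=[\tau_1,\tau_2]\). Then \eqref{eq:main} holds for the Brownian critical value \(c_\alpha(a_n,b_n)\). Under \textup{(A4)} it also holds for the bootstrap critical values.
\end{theorem}

\begin{proof}
Let \(c=c_\alpha(a,b)\). For \(z\in\mathbb R^3\), let \(\mathcal A_n(z)\) be the coverage event for the Greenwood window \([a+\eps z_1,b-\eps z_2]\) and the critical value \(c+\eps z_3\). The first coordinate is omitted if \(a=0\). These events increase in each coordinate. Put
\[
\mathbf V_n=n^{-1/2}\sum_{i=1}^n(\phi_{H,\tau_1},\phi_{H,\tau_2})(Z_i),
\qquad z^0=(0,0,-\rho K/\partial_cp).
\]
Use Lemma~\ref{lem:clock}, \eqref{eq:quantile} and the differentiability of \(c_\alpha\). Outside a negligible event, the coverage event lies between the two events
\begin{equation}\label{eq:sandwich}
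\mathcal A_n\bigl(z^0+\mathbf L\mathbf V_n\pm o(1)(1+|\mathbf V_n|)\one\bigr).
\end{equation}
Here \(\mathbf L\) is a fixed matrix, \(\one=(1,1,1)\), and the \(o(1)\) is deterministic. By Theorem~\ref{thm:brown}, it suffices to show that both have probability \(P\{\mathcal A_n(z^0)\}+o(\eps)\).

\emph{Step 1: tilting.}
For fixed \(\lambda\in\mathbb R^2\), let \(P_\lambda\) have density proportional to \(e^{\lambda\cdot\mathbf V_n}\). This density is bounded in \(L^2\), so negligible events remain negligible. Under \(P_\lambda\) the observations are i.i.d. With \(\phi=\lambda_1\phi_{H,\tau_1}+\lambda_2\phi_{H,\tau_2}\), the compensator of \(N_n\) is \(\int Y_n\,d\Lambda_\lambda\), where
\[
\frac{d\Lambda_\lambda}{d\Lambda}(t)=\frac{e^{\eps\phi(t,1)}}{E(e^{\eps\phi(Z)}\mid X\ge t)} .
\]
Direct integration gives
\[
\phi_{H,\tau_i}(t,1)-E\{\phi_{H,\tau_i}(Z)\mid X\ge t\}
=\Bigl\{\frac1{y(t)^2}+\frac{h(\tau_i)-h(t)}{y(t)}\Bigr\}\one\{t\le\tau_i\}.
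\]
Therefore \(\sqrt n(\Lambda_\lambda-\Lambda)=\chi_0(h)+\eps\beta_1(h)+O(\eps^2)\). Here \(\beta_1\) is Lipschitz, \(\chi_0(0)=0\), and
\[
\chi_0'(s)=\lambda_1\{\sigma(s)+a-s\}\one\{s<a\}+\lambda_2\{\sigma(s)+b-s\}\one\{s<b\}.
\]
By (A5), the restriction of \(\chi_0\) to \([a,b]\) has a smooth extension \(\chi\), linear in \(\lambda\). Let \(p_\lambda\) be the Brownian probability for \(f_\pm=cq\pm\chi\). By symmetry, \(p_\lambda=p_{-\lambda}\).

Repeat the proof of Theorem~\ref{thm:brown} under \(P_\lambda\), for these boundaries, with \(\Lambda_\lambda\) in the definition of \(x_k\). Coverage of \(S\) is still decided at the failure times. The function \(\beta\) becomes \(\beta+\beta_1\), and both limits for \(x_k\) receive the extra term \(\chi_0(h(t_k))-\chi(s_k)\). For \(|z|\le C\ell\), this term is \(O(\eps\ell)\) and changes by \(\Ot(\eps^2)\) per step. So (M4) and \eqref{eq:over} remain valid.

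Unless \(s_k\) is within \(\eta\) of \(a\) or \(b\), the extra term equals \(-\eps\chi'(s_k)V_n(t_k)+\Ot(\eps^2)\). The exceptional exits contribute \(\Ot(\eps^{3/2})\), by Lemma~\ref{lem:exit}. By Lemma~\ref{lem:clock} and Le Cam's third lemma, \((x,V_n)\) converges weakly under \(P_\lambda\), and the moments of \(\one_{\mathcal G_n}\sup|V_n|\) stay bounded. As in Step~2 of Theorem~\ref{thm:boot}, the contribution of the extra term, divided by \(\eps\), therefore converges. The limit is the same for all sequences \(z=O(\ell)\). The remaining coefficients, including \(\Xi\), are continuous in the parameters. Thus, for a constant \(k_\lambda\),
\begin{equation}\label{eq:tilt}
P_\lambda\{\mathcal A_n(z)\}=p_\lambda(a+\eps z_1,b-\eps z_2,c+\eps z_3)+\eps k_\lambda+o(\eps),
\end{equation}
uniformly in \(|z|\le C\ell\).

\emph{Step 2: inversion.}
For fixed \(z\le z'\), consider the finite measures
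\[
\eps^{-1}P\{\mathcal A_n(z')\setminus\mathcal A_n(z),\ \mathbf V_n\in\cdot\,\}.
\]
By \eqref{eq:tilt}, their Laplace transforms converge at every \(\lambda\). The limit is linear in \(z'-z\). It is even in \(\lambda\), because both \(p_\lambda\) and \(\lim Ee^{\lambda\cdot\mathbf V_n}\) are even. By the continuity theorem, the measures converge weakly to \(\sum_i(z_i'-z_i)Q_i\), where each \(Q_i\) is finite and symmetric about the origin.

Take a large ball \(\{|w|\le R\}\) that is a continuity set of every \(Q_i\), and partition it into small continuity sets. On each piece, bound the argument in \eqref{eq:sandwich} above and below by constant vectors. Restricted to \(\{|\mathbf V_n|\le R\}\), the difference between the probabilities of \eqref{eq:sandwich} and \(\mathcal A_n(z^0)\), divided by \(\eps\), then tends to
\[
\sum_i\int_{|w|\le R}(\mathbf Lw)_i\,Q_i(dw)=0 .
\]

On \(\{j\le|\mathbf V_n|<j+1\}\), the two events differ only within \(\mathcal A_n(Cj\one)\setminus\mathcal A_n(-Cj\one)\). Apply \eqref{eq:tilt} with \(\lambda=(\pm1,0)\) and \((0,\pm1)\). For \(1\le j\le C\ell\), this part has probability at most \(C\eps je^{-j/2}\). Larger values of \(|\mathbf V_n|\) are negligible. Sum over \(j\ge R-1\) and let \(R\to\infty\).
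\end{proof}

\begin{corollary}[Resampling increases the leading error]
In the settings of Theorems~\ref{thm:boot} and~\ref{thm:fixed}, let \(\theta=0\). Every bootstrap band considered has coverage below \(1-\alpha\) for all large \(n\). The ratio of its coverage error to that of the Brownian band tends to
\[
1-6\rho\le1-3/\sqrt2<-1 .
\]
With \(\theta=\frac16-\rho\), the error is \(o(n^{-1/2})\).
\end{corollary}

\begin{proof}
For a centered walk of unit variance, the product of \(EH_+\) and the mean absolute weak descending ladder height is \(\frac12\) \cite[Ch.~XVIII]{feller}. The weak height is at most the strict one, so \(EH_+\,EH_-\ge\frac12\). Jensen's inequality gives
\[
\rho\ge\tfrac14(EH_++EH_-)\ge\tfrac12(EH_+\,EH_-)^{1/2}\ge2^{-3/2}.
\]
Now use \eqref{eq:main} and \(K>0\).
\end{proof}

\section{Discussion}

Several effects of order \(n^{-1/2}\) act on a survival band. They include skewness, the transformation, the fluctuation of Greenwood's estimator, and the estimation of the critical value. In a two-sided band each of these cancels by symmetry. Only the overshoot at the boundary remains.

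This explains the constants. The process \(\Lambda-\widehat\Lambda_n\) reaches one boundary continuously and jumps across the other by one third of a step on average. The mean over the two sides is \(\frac16\). A bootstrap process jumps across both boundaries, and no multiplier law brings its mean overshoot down to \(\frac16\).

Censoring enters through the step size \(\sigma\) in \(K\). For the Hall--Wellner weight, \(\sigma\ge q\), so \(K\ge\partial_cp\), with equality when there is no censoring. On a given Greenwood window, censoring can thus only enlarge the leading error.

The results have limits. The window stays away from the end of follow-up and, for the equal-precision band, from the origin. Terms of order \(n^{-1}\) may matter in small samples. We prove no rate for the remainders in Theorems~\ref{thm:boot} and~\ref{thm:fixed}. Tied failures, and fixed intervals without (A5), are not covered.

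\appendix

\section{Proof of the Brownian Estimates}\label{app:pde}

(a) The process \(\mathsf B(s)=d_\pm(s,W(s))\) is a Brownian motion with drift \(f_\pm'\). Its Girsanov density with respect to driftless motion is bounded up to exit from the strip. Indeed,
\[
\int f_\pm'\,d\mathsf B=[f_\pm'\mathsf B]-\int f_\pm''\mathsf B\,ds,
\]
and \(\mathsf B\) is bounded there. The exit density on side \(\pm\) is therefore at most
\[
Cd_\pm t^{-3/2}e^{-d_\pm^2/(2t)}\le C/(t+d_\pm^2).
\]

(b) By (a), \(|U|\le Cr^2(r+D)^{-2}\). Take a parabolic cylinder about the given point, with radius a small multiple of \(r+D\). Flatten the boundary and rescale to unit size. The resulting equation is uniformly parabolic, with uniformly smooth coefficients. The boundary data vanish in the cylinder unless \(D\le Cr\), and in that case their rescaled derivatives are bounded.

The local Schauder estimates \cite[Ch.~IV, \S10]{lsu} bound each derivative on a smaller cylinder by the supremum of the solution and finitely many derivatives of the boundary data. Scaling back gives the bound for \(U\). The same argument applies to \(u\), which is bounded by one and has constant boundary values on each side of \(s=b\).

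(c) Brownian motion crosses a smooth curve immediately on touching it. Hence \(u\) and the law of \(W(s)\) on \(\{\zeta>s\}\) vary continuously with the parameters. The density of this law solves the forward heat equation with zero boundary values. Schauder estimates and the Arzel\`a--Ascoli theorem extend the continuity to all derivatives. The density of \(\pi_\pm\) is half the inward derivative of the killed density. Both it and \(g_\pm\) are positive by Hopf's lemma. The bound \(Cm_am_b\) on the density of \(\mu\) makes the integrals against \(\mu\) continuous.

The derivative \(-\partial_bp\) is the density of \(\zeta\). The derivative \(\partial_ap\) is obtained by differentiating \(p=E\{u(a,W(a));\zeta>a\}\). For \(c'\downarrow c\), the strong Markov property gives
\[
p(a,b,c')-p(a,b,c)=E\{u_{c'}(\zeta,W(\zeta));a<\zeta<b\}+O\{(c'-c)^2\},
\]
where \(u_{c'}\) belongs to the wider strip. Dominated convergence yields \(\partial_cp=\int q\,d\mu\). For one-sided boundary derivatives of this kind, see \cite{bd}. \qed

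\section{Proof of the Moving-Level Lemma}\label{app:over}

Let \(j_n\) be the first passage of \(\Sigma_j\) above \(z_n+\lambda_nj-\sqrt{z_n}\). By Donsker's theorem, \(j_n/z_n^2\) converges in law to the Brownian hitting time \(\mathsf T\) of level one. The remaining distance
\[
R_n=z_n+\lambda_nj_n-\Sigma_{j_n}
\]
is \(\sqrt{z_n}\{1+o_p(1)\}\). The walk restarted at \(j_n\) covers it in \(O_p(z_n)\) steps. During these steps the drift and the perturbation are \(o_p(1)\). We are thus reduced to the overshoot of an independent walk over the level \(R_n+o_p(1)\).

If \(\xi\) is nonarithmetic, so is \(H_+\). The renewal theorem \cite[Ch.~XI]{feller} gives the limiting density \(P(H_+>\cdot)/EH_+\). The probability of a ladder height within \(o(1)\) of \(R_n\) tends to zero, so the perturbation has no effect.

If \(\xi\) is arithmetic with span \(\mathsf d\), so is \(H_+\). Then \(R_n\equiv z_n+\lambda_nj_n\pmod{\mathsf d}\). Along subsequences, this residue converges in law to a translate of \(\pm L\mathsf T\) modulo \(\mathsf d\). The limit has no atoms, so the perturbation again has no effect. Because \(\mathsf T\) has a density, the limit tends to the uniform law in total variation as \(L\to\infty\).

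Given a residue \(v\in(0,\mathsf d)\), the lattice renewal theorem gives the overshoot \(i\mathsf d-v\) the limiting probability \(\mathsf d\,P(H_+\ge i\mathsf d)/EH_+\), for \(i\ge1\). Averaging over uniform \(v\) produces the density \(P(H_+>\cdot)/EH_+\). \qed

\section{A Check in the Absence of Censoring}

Without censoring, \(\sigma(s)=1+s\), and the untransformed Hall--Wellner band is the Kolmogorov band. Theorem~\ref{thm:brown} then amounts to the classical shift of \(c\) by \(1/(6\sqrt n)\).

The two sides can also be checked separately against Smirnov's expansion \cite{smirnov}, in which each one-sided coverage has \(n^{-1/2}\)-coefficient \(\frac23ce^{-2c^2}\). This check is formal, since it takes \(b=\infty\) and a single boundary. It is not used in any proof.

For the upper boundary,
\[
u=1-e^{-2c\{c(1+s)-x\}},\qquad g_+=2c,\qquad \beta(s)=\frac s2+\frac{c^2(1+s)^2}2 .
\]
The boundary is hit with probability \(e^{-2c^2}\). Given a hit, \(\zeta\) has mean \(1\) and variance \(c^{-2}\). In units of \(e^{-2c^2}\),
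\[
\frac\Xi3=-4c^3-\frac{4c}3,\qquad
\int\beta g_+\,d\pi_+=4c^3+2c,\qquad
\int\sigma g_+\,d\pi_+=4c .
\]
The upper side has no overshoot, so its coefficient is the sum of the first two quantities, namely \(2c/3\). On the lower side these two change sign, and the overshoot adds \(4c/3\). The coefficient is again \(2c/3\). Both sides agree with Smirnov's value.

\end{document}
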